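# Refinement of Differential-Algebraic Programs Is Decidable up to Nowhere Dense Sets of Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refinement between differential-algebraic programs can require hidden variables, or *ghosts*, to exist as $C^1$ functions along every $C^1$ trace. This paper asks how much of that requirement is decidable. For two continuous programs with arbitrary semialgebraic constraints, it is decidable whether ghosts exist locally around all times outside a nowhere dense set. The problem is undecidable for every smaller class of closed exceptional sets that contains the empty set. Positive instances are witnessed locally by finitely many computable ordinary differential equations. We also axiomatize completely the first-order theory of continuous functions with differentiation, taken modulo nowhere dense sets. The axioms are real arithmetic, the sum and product rules, the implicit function theorem, Peano's theorem, and the existence of a nowhere differentiable function.

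**Keywords:** differential-algebraic equations · refinement · ghost variables · decidability

## 1 Introduction

Models of circuits and mechanisms contain internal variables, such as currents and constraint forces. To compare two models, one must find values for the internal variables of the second along each behavior of the first. Hellwig, Qian and Platzer [12] express this comparison in their *differential-algebraic refinement logic* (dARL). Its differential-algebraic programs (DAPs) evolve under arbitrary semialgebraic constraints. Its traces are $C^1$, whereas an earlier logic required them to be analytic [11].

Under this semantics, ghosts impose hidden *smoothness* conditions as well as hidden algebraic ones. For example, the ghost $z=x'$ exists only if $x$ is $C^2$. Differential elimination [19, 21] does not see such conditions, because it assumes that everything can be differentiated. The dARL calculus provides two sufficient criteria for ghosts to exist. Axiom AG applies when an invertible Jacobian makes the original program an implicit ODE. Axiom DG adds linear differential equations.

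This raises a question. *Can the existence of ghosts be decided in general, and if not, at how many times must one give up on it?*

**Contributions.** We answer this question for refinements between two DAPs, without discrete program constructs.

First, we introduce *dense refinement*, which asks for local ghosts outside a nowhere dense set of times. It is expressible in a first-order logic with arbitrarily nested quantifiers over continuous functions. We give this logic a sound and complete axiomatization, so it is decidable (Theorem 1).

Second, we give a direct decision procedure for dense refinement, doubly exponential for quantifier-free constraints. It produces ODEs for the local ghosts, or finds states that start a trace with no ghost on any subinterval (Theorem 2). No rank or index assumption is needed.

Third, we show that the exceptional sets cannot be made smaller (Theorem 3). We also show that passing from analytic to finitely differentiable traces costs dense refinement at most one derivative per ghost (Theorem 4).

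## 2 Dense Refinement and Its Logic

This section defines dense refinement and a logic in which it can be stated. All intervals have nonempty interior, and all formulas have rational coefficients.

### 2.1 Programs and Defects.

Let $x,y,z$ be disjoint tuples of variables, and consider the DAPs
$$\alpha\equiv\{x,y:F\},\qquad \beta\equiv\{x,z:G\}.$$
Here $F$ is a formula of real arithmetic in $x,y,x',y'$, and $G$ is one in $x,z,x',z'$. Constant parameters can be included in $x$ with derivative zero. We write $\xi=(x,y)$ and identify formulas with the sets they define.

A *trace* of $\alpha$ is a $C^1$ map $\xi$ on $[0,T]$, with $T>0$, such that $(\xi(t),\xi'(t))\in F$ for all $t$. It *starts* at $(\xi(0),\xi'(0))$, and it *stays* in a set if $(\xi,\xi')$ does.

**Definition 1 (Dense refinement).** A *ghost* for a trace on a subinterval $J$ is a $C^1$ map $z$ on $J$ such that $G$ holds throughout $J$. The *defect* of the trace is the closed set of times that have no neighborhood in $[0,T]$ carrying a ghost. The program $\alpha$ *densely refines* $\beta$ if every trace of $\alpha$ has a nowhere dense defect.

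Segments of traces are traces, up to a shift of time. Dense refinement therefore says exactly that every trace has a ghost on some subinterval.

The dARL formula $\alpha\le_x\beta$ holds in a state if every run of $\alpha$ from that state agrees on $x,x'$ with a run of $\beta$ from that state [12]. If
$$\exists z\,\exists z'\,(\alpha\le_x\beta)\tag{1}$$
is valid, then all defects are empty. So a failure of dense refinement refutes (1).

Dense refinement is weaker than (1). It allows ghosts to be restarted, so it does not transfer arbitrary safety properties. By continuity, it does transfer every closed condition on $x,x'$ that holds along all traces of $\beta$. This includes the conditions $(e)'\le0$ used in differential induction, for terms $e$ in $x$.

**Example 1.** The program $\{x:x\ge0\}$ densely refines $\{x,z:z^2=x\}$. Indeed, every trace has a segment on which $x$ is positive or identically zero. The trace $x(t)=t$ has defect $\{0\}$.

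**Example 2.** A bicycle with front wheel $f\in\mathbb R^2$ and rear wheel $r\in\mathbb R^2$ satisfies
$$|f-r|^2=1\ \wedge\ \det(f-r,\,r')=0.$$
Every $C^1$ front track has a rear track, obtained by solving $r'=\langle f',f-r\rangle(f-r)$. Conversely, a rear track with $r'\ne0$ forces $f=r\pm r'/|r'|$. This is a ghost if $r$ is analytic. If the direction of $r'$ is nowhere differentiable, there is no ghost on any subinterval.

### 2.2 Syntax.

Variables now range over continuous functions of time, called *signals*.

**Definition 2 (Signal formulas).** Let $e,g$ be polynomial terms and $a$ a variable. Signal formulas are given by
$$\varphi,\psi::= e=g\mid e\le g\mid D(e,g)\mid\neg\varphi\mid\varphi\wedge\psi\mid\forall a\,\varphi .$$

The atom $D(e,g)$ says that $e$ has derivative $g$. It applies to tuples componentwise. The other connectives and $\exists$ are the classical abbreviations. We write $L(a)$ for $\exists b\,D(a,b)$, which says that $a$ is continuously differentiable.

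### 2.3 Semantics.

**Definition 3 (Dense semantics).** Let the free variables be interpreted by continuous real functions on an open interval $I$. Subintervals are open here, and functions are restricted to them.

1. $I\Vdash e=g$ iff the equation holds throughout $I$, and likewise for $e\le g$.
2. $I\Vdash D(e,g)$ iff $e$ is $C^1$ with derivative $g$ on a dense open subset of $I$.
3. $I\Vdash\varphi\wedge\psi$ iff $I\Vdash\varphi$ and $I\Vdash\psi$.
4. $I\Vdash\neg\varphi$ iff no subinterval $J$ satisfies $J\Vdash\varphi$.
5. $I\Vdash\forall a\,\varphi$ iff $J\Vdash\varphi$ for every subinterval $J$ and every continuous $a$ on $J$.

A sentence $\varphi$ is *densely valid* if $\mathbb R\Vdash\varphi$.

Thus an existential formula holds when every subinterval contains a smaller one with a witness. This is the usual weak forcing semantics [9], applied to the continuous functions of Scott's topological model of the reals [18].

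**Proposition 1.**

1. *Classical first-order logic is sound for the dense semantics.*
2. *If $\varphi$ does not contain $D$, then $I\Vdash\varphi(a)$ iff $\varphi(a(t))$ is true in $\mathbb R$ for all $t$ in a dense open subset of $I$.*
3. *The program $\alpha$ densely refines $\beta$ iff the following sentence is densely valid, where $v,w$ replace $\xi',z'$ in $F$ and $G$:*
$$\forall\xi\,\forall v\,\bigl(D(\xi,v)\wedge F\to\exists z\,\exists w\,(D(z,w)\wedge G)\bigr).$$

*Proof.* See Appendix A.2.

Signal formulas also express properties beyond refinement. Examples are that a ghost is unique, or that it is $C^k$ for a given $k$, each modulo nowhere dense sets.

## 3 Axioms for Dense Refinement

This section presents a complete first-order axiomatization of the dense semantics.

**Arithmetic and Differential Axioms.** We take the axioms of real closed ordered fields, together with
$$\begin{aligned}\text{(Der)}\quad&D(1,0),\qquad D(a,b)\wedge D(a,c)\to b=c,\\&D(a,b)\wedge D(c,d)\to D(a-c,\,b-d)\wedge D(ac,\,bc+ad).\end{aligned}$$

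**Ghost Axioms.** The next two schemata range over all $n\ge1$. In the second, $l,r,z,w$ are $n$-tuples of distinct variables. The formula $\psi$ is any formula of real arithmetic, possibly with further free variables.
$$\text{(Imp)}\quad \bigwedge_{i=0}^nL(a_i)\ \wedge\ \sum_{i=0}^na_ib^i=0\ \wedge\ \sum_{i=1}^n i\,a_ib^{i-1}\ne0\ \to\ L(b)$$
$$\begin{aligned}\text{(Pea)}\quad &l<r\ \wedge\ \forall z\,(l<z<r\to\exists w\,\psi)\\&\qquad\to\ \exists z\,\exists w\,\bigl(l<z<r\wedge D(z,w)\wedge\psi\bigr)\end{aligned}$$

Axiom (Imp) is the implicit function theorem, which also underlies AG. Axiom (Pea) is Peano's theorem, a local and nonlinear counterpart of DG. It says that a constraint has a solution if it offers a velocity at every point of an open box.

**Roughness Axiom.** The last axiom records Weierstrass's nowhere differentiable function:
$$\text{(Wei)}\quad\exists a\,\neg L(a).$$

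**Theorem 1 (Soundness and completeness).** *A signal sentence is densely valid iff it follows from these axioms in first-order logic. Dense validity is decidable.*

*Proof.* See Appendices A.2 and A.3.

One non-differentiable signal therefore suffices to derive every failure of dense refinement.

**Example 3.** The axioms refute the claim that every rear track in Example 2 has a front track. By (Wei), choose $a$ with $\neg L(a)$. By (Pea), choose $r$ with $D(r,(1,a))$. Suppose $f$ is a ghost and put $d=f-r$. By (Der), both components of $d$ satisfy $L$. The constraints give $d_1a-d_2=0$ and $d_1\ne0$. Then (Imp) yields $L(a)$, a contradiction.

## 4 Ghost Synthesis and Its Limits

Theorem 1 decides dense refinement by proof search. This section gives a geometric procedure that also constructs the ghosts. A *Nash map* is an analytic semialgebraic map.

**Theorem 2 (Ghost synthesis).** *From $F$ and $G$ one can compute finitely many Nash maps and a finite partition of $F$ into nonempty semialgebraic pieces. Each piece $P$ receives one of three labels, with the following guarantees.*

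1. ***Transient.*** *No trace stays in $P$.*
2. ***Simulated.*** *For each $p\in P$ there are $z_0$, $\varepsilon>0$ and one of the computed maps $g$ with the following property. Every trace that starts at $p$, stays in $P$ within distance $\varepsilon$ of $p$, and has duration at most $\varepsilon$ has a ghost on its whole duration satisfying*
$$z(0)=z_0,\qquad z'=g(\xi,z,\xi').$$
3. ***Refuted.*** *Each $p\in P$ starts a trace that stays in $P$ and has no ghost on any subinterval.*

*The program $\alpha$ densely refines $\beta$ iff no piece is refuted. For quantifier-free $F,G$ in $n$ variables, with lengths and degrees at most $s\ge2$, the labeled partition is computed in time $s^{2^{O(n^3)}}$.*

*Proof.* See Appendix A.4.

Definition 1 allows a ghost to depend on the entire trace, including its future. Theorem 2 shows that this freedom is never needed for dense refinement. On a simulated piece, the initial values of $z,z'$ depend only on the initial state, and the ghost then follows an ODE. For short traces near $p$ in that piece, this is an exact refinement in the sense of (1).

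For an unconstrained rear track in Example 2, the set $r'\ne0$ is refuted and the set $r'=0$ is simulated by $f'=0$.

A nowhere dense set can have positive measure. One might therefore prefer to demand null, countable, finite or empty defects. Each of these demands is undecidable.

**Theorem 3 (Sharpness).** *Let $\mathcal I$ be a class of compact nowhere dense subsets of $[0,\infty)$ with $\emptyset\in\mathcal I$. Consider the problem of deciding, given $\alpha$ and $\beta$, whether all defects belong to $\mathcal I$. It is decidable iff $\mathcal I$ contains every compact nowhere dense subset of $[0,\infty)$.*

*Otherwise it is undecidable even when $\alpha=\{x:0=0\}$ has one variable and $G$ is a conjunction of polynomial equations. Validity of (1) is undecidable under the same restrictions.*

*Proof.* See Appendix A.5.

The last result compares analytic traces, as used in [11], with finitely differentiable ones.

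**Theorem 4 (Loss of derivatives).** *Let $z$ consist of $q$ variables. The following are equivalent.*

1. *Every analytic trace of $\alpha$ has an analytic ghost on some subinterval.*
2. *Every analytic trace of $\alpha$ has a ghost on some subinterval.*
3. *Every $C^{q+1}$ trace of $\alpha$ has a ghost on some subinterval.*

*For each $q\ge1$, the exponent $q+1$ cannot be lowered in general. One can decide whether these conditions hold and, if so, compute the least $k\ge1$ for which all $C^k$ traces have nowhere dense defects.*

*Proof.* See Appendix A.6.

## 5 Related Work

*Deductive verification and refinement.* Hellwig, Qian and Platzer [12] prove their calculus sound and show that it certifies index reduction. They do not give a decision procedure for partial refinement. For programs with explicit ODEs and a relational semantics, Prebet and Platzer identify a decidable fragment [15]. Our axioms concern signal formulas and are not a completeness result for the dARL calculus. The simulated case of Theorem 2 is a local analogue of the existence of refinement mappings [1], with no need for prophecy variables.

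*Differential algebra and model theory.* Seidenberg's elimination theory [19] and Singer's decidable theory of closed ordered differential fields [21] treat derivations that are defined everywhere. Singer's theorem is the closest predecessor of Theorem 1, but it cannot detect the obstruction in Example 2. Axiom (Pea) is modeled on the genericity axioms for such derivations; see Fornasiero and Kaplan [10]. Robinson [17] and van den Dries [8] study real closed fields with a dense real closed subfield. Our completeness proof adapts their use of algebraically independent substructures. What is added here is a derivation from the subfield into the larger field, and the identification of the resulting theory with that of continuous functions.

*Geometric DAE theory and simulation.* Repeatedly intersecting a constraint with a tangent bundle is the classical geometric reduction [16], of which Lemma 2 is a semialgebraic form. Chen and Respondek [5] represent DAEs as control systems under constant rank assumptions. Van der Schaft [22] characterizes simulation for linear systems, and for nonlinear systems under regularity assumptions. Polderman [14] studies the smoothness conditions imposed by hidden variables in linear time-invariant systems. The elimination step for Theorem 4 follows the pattern of differential elimination and system inversion [19, 20].

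*Undecidability.* Adler [2] and Denef and Lipshitz [7] reduce Hilbert's tenth problem to solvability questions for differential equations. Theorem 3 uses this idea, with the familiar encoding of integers by oscillators. Our construction places the obstruction on an arbitrary compact nowhere dense set of times.

## 6 Conclusion

For two DAPs under the $C^1$ semantics, local existence of ghosts is decidable up to nowhere dense defects, and up to no smaller class of defects containing the empty one. At this precision, ODE ghosts suffice, and the full first-order theory has a short complete axiomatization. It remains open to find broad nonlinear classes in which the local ghosts can be joined into exact refinements, and to treat programs with loops.

## A Deferred Proofs

### A.1 Cells.

We use the following standard facts [3, 4, 6]. Fix an order of the coordinates. A *cell* is built one coordinate at a time. Over the preceding cell, each new coordinate either equals a Nash function or ranges over the open *band* between two Nash functions, possibly infinite.

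Every semialgebraic set is a finite disjoint union of cells. For a formula with $d$ variables and with length and degrees at most $s$, cylindrical algebraic decomposition computes such a partition in time $s^{2^{O(d)}}$, with quantifier-free descriptions. Its root functions are Nash because each has constant multiplicity, and so is a simple root of a derivative.

A cell $C$ is a connected, locally closed Nash submanifold. Forgetting its last coordinates gives a cell $C_0$, and the following hold.

- **(C1)** The cell $C$ is Nash diffeomorphic over $C_0$ to $C_0\times\mathbb R^m$, where $m$ counts the forgotten band coordinates. In particular, $C\to C_0$ has a Nash section, which is computable.
- **(C2)** If all forgotten coordinates are bands, then $C$ is open in $C_0\times\mathbb R^m$. Otherwise one of them equals, on $C$, a Nash function of the preceding coordinates. This function extends to a Nash function on an open semialgebraic set, by projecting onto the band coordinates.

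We also use that $\dim(\overline O\setminus O)<\dim O$ for nonempty semialgebraic $O$.

**Lemma 1.** *A continuous curve in a finite union of semialgebraic sets stays in one of them on a subinterval.*

*Proof.* Split the sets into cells. Their preimages are finitely many locally closed sets covering an interval. One of them is dense in a subinterval. Being open in its closure, it contains an interval. ∎

Consider a cell $S\subseteq\mathbb R^N\times\mathbb R^N$, with positions listed before velocities. Let $M$ be its projection to positions. Call $S$ *tangent* if $S\subseteq TM$. In that case (C1) parametrizes $S$ as
$$(\xi,u)\mapsto(\xi,V(\xi,u)),\qquad \xi\in M,\ u\in\mathbb R^m.$$
The traces staying in $S$ are then exactly the solutions on $M$ of
$$\xi'=V(\xi,u(t))\tag{2}$$
with continuous control $u$. Each initial position and continuous control give a unique local solution. A constant control gives an analytic one.

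**Lemma 2.** *If a cell $S$ is not tangent, then no trace stays in $S\setminus TM$, and $\dim(S\cap TM)<\dim S$. Every constraint contains finitely many computable tangent cells such that each of its traces stays in one of them on a subinterval.*

*Proof.* A $C^1$ curve in $M$ has its velocity in $TM$. The component of the velocity normal to $M$ is an analytic map on the connected manifold $S$. If it is not identically zero, its zero set has lower dimension. This proves the first claim.

For the second, decompose the constraint into cells. Keep the tangent cells, and apply induction on dimension to $S\cap TM$ for each other cell $S$. Lemma 1 gives the required property. ∎

**Lemma 3.** *Let $C$ be a cell in coordinates $(a,z,w)$, where $z,w\in\mathbb R^q$ and all $z$-coordinates are bands. Let $a(t)$ be a continuous curve in the projection of $C$ to $a$. On some subinterval there is a $C^1$ map $z$ with $(a,z,z')\in C$. If $a$ is analytic, $z$ can be chosen analytic.*

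*Proof.* Let $C_1$ be the projection to $(a,z)$, and take a Nash section $w=g(a,z)$ over it. Restrict time to an open interval. By (C2), the set $\{(t,z):(a(t),z)\in C_1\}$ is open and nonempty. On it, the equation $z'=g(a(t),z)$ has a continuous right-hand side, which is analytic if $a$ is. Apply the existence theorem of Peano or of Cauchy, respectively. ∎

### A.2 Semantics and Soundness.

*Proof of Proposition 1.* For part 1, Definition 3 is a Kripke semantics on intervals, with restriction maps between the domains. Intuitionistic logic is therefore sound for it. Each atom is equivalent to its double negation: for $=$ and $\le$ by continuity, and for $D$ by definition. Formulas use only $\neg,\wedge,\forall$, so each is equivalent to its Gödel–Gentzen translation. Hence classical logic is sound.

For part 2, use induction on $\varphi$. Atoms follow by continuity, and conjunction is immediate. Negation follows from Lemma 1, since every interval has a subinterval on which the pointwise truth value is constant.

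Now consider $\forall b\,\varphi$. If it is pointwise true on a dense open set, the induction hypothesis shows that it is forced. Otherwise it is pointwise false on a subinterval. By Lemma 1, on a smaller interval $J$ the curve $a$ stays in the projection of one cell of $\{(a,b):\neg\varphi\}$. A section of that cell gives a continuous $b$ for which $\varphi$ is false throughout $J$. So $\forall b\,\varphi$ is not forced.

For part 3, an interval forcing $D(\xi,v)\wedge F$ has densely many subintervals on which $\xi$ is a trace with derivative $v$. Conversely, every trace forces this formula on the interior of its domain. The same statements hold for ghosts and $D(z,w)\wedge G$. The sentence therefore says that every trace has a ghost on a subinterval. ∎

*Proof of soundness in Theorem 1.* The axioms of real closed fields hold by Proposition 1. For (Der) and (Imp), pass to subintervals on which their premises hold in the ordinary sense. Then apply the rules of differentiation and the implicit function theorem, using continuity of $b$ for (Imp). A continuous nowhere differentiable function witnesses (Wei).

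For (Pea), let $a$ list all parameters, including $l,r$. Decompose
$$\{(a,z,w):l<z<r\wedge\psi\}$$
into cells. If a real parameter value $a$ satisfies the premise, the projection of its fiber to $z$ has interior. So $a$ lies under a cell whose $z$-coordinates are all bands. If an interval forces the premise, then each of its subintervals contains one on which $a(t)$ lies under a single such cell, by Lemma 1. Lemma 3 supplies the witnesses $z$ and $w=z'$. ∎

### A.3 Completeness.

Let $K$ be an ordinary first-order model of the axioms. Write $L$ for the set defined by $L(a)$, and $\delta:L\to K$ for the map with graph $D$.

By (Der), $L$ is a subring and $\delta$ is a derivation. By (Imp), $L$ is a field and is relatively algebraically closed in $K$. By (Pea) with $\psi$ true, $L$ is dense in $K$. If $b$ has minimal polynomial $\sum a_iX^i$ over a subfield of $L$, then
$$\delta b=-\frac{\sum\delta(a_i)\,b^i}{\sum i\,a_ib^{i-1}}.\tag{3}$$
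For $A\subseteq K$, we write $LA$ for the field generated by $L$ and $A$.

**Lemma 4.** *Let $K$ be $\aleph_1$-saturated and $A\subseteq K$ countable. Every nonempty open box in $K^m$ contains a tuple algebraically independent over $LA$.*

*Proof.* Independence of $u$ over $LA$ is expressed by countably many formulas. For each finite tuple $a$ from $A$ and each degree bound, take the formula saying that, for all coefficients $\lambda_{\mu\nu}\in L$,
$$\sum_{\mu,\nu}\lambda_{\mu\nu}a^\mu u^\nu=0\ \to\ \bigwedge_\nu\ \sum_\mu\lambda_{\mu\nu}a^\mu=0.$$

First let $m=1$ and ignore the box. By saturation, it suffices to find elements of arbitrarily large degree over $E=L\{a\}$, the field generated by $L$ and a finite tuple $a$.

By (Wei), we may enlarge $a$ to contain an element outside $L$, which is transcendental over $L$. Let $E_0\subseteq E$ be generated over $L$ by a transcendence basis $b_1,\dots,b_d$ of $E$, with $b_1>0$. The degree $[E:E_0]$ is finite. By Eisenstein's criterion, $b_1^{1/\ell}\in K$ has degree $\ell$ over $E_0$. Its degree over $E$ is thus at least $\ell/[E:E_0]$, which is unbounded.

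Repeating the argument with the chosen elements added to $A$ gives an independent $m$-tuple. Since $L$ is dense, a translation by an element of $L^m$ moves it into the box. ∎

Call a countable real closed subfield $A\subseteq K$ *good* if, with $A_0=A\cap L$:

- $\delta(A_0)\subseteq A$, and
- $A$ and $L$ are *free* over $A_0$, meaning that subsets of $A$ algebraically independent over $A_0$ remain so over $L$.

Freeness is symmetric in the two fields and can be checked on one transcendence basis.

Every countable subset of $K$ lies in a good subfield. To see this, repeat three operations countably often. Adjoin the derivatives of all present elements of $L$. For each present finite tuple that is dependent over $L$, adjoin the coefficients of one relation. Then take the real closure in $K$. The union is good.

*Proof of completeness in Theorem 1.* Let $K$ and $\tilde K$ be $\aleph_1$-saturated models. Consider the ordered field isomorphisms $\sigma:A\to\tilde A$ between good subfields such that
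$$\sigma(A_0)=\tilde A_0,\qquad \sigma\delta=\tilde\delta\sigma\ \text{ on }A_0.$$
They preserve all atomic formulas in both directions. The real algebraic numbers give one such map, by (3). We show that these maps form a back-and-forth system. By symmetry, it suffices to extend $\sigma$ to any good $B\supseteq A$.

*Generators.* Choose a transcendence basis $c=(c_i)$ of $B_0$ over $A_0$. By freeness, $c$ is independent over $A$. Extend it by $u=(u_j)$ to a transcendence basis of $B$ over $A$. Then $B_0$ is the real closure of $A_0(c)$, and $B$ is the real closure of $A(c,u)$. Hence
$$\delta c_i=g_i(c,u)$$
for semialgebraic functions $g_i$ over $A$, each depending on finitely many coordinates.

*Images of the generators.* We seek $\tilde c,\tilde u$ in $\tilde K$ such that:

- (a) $(\tilde c,\tilde u)$ satisfies the $\sigma$-image of every ordered field formula over $A$ satisfied by $(c,u)$;
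- (b) $D(\tilde c_i,(\sigma g_i)(\tilde c,\tilde u))$ holds for all $i$;
- (c) $\tilde u$ is algebraically independent over $\tilde L\tilde A$.

These are countably many formulas in countably many variables. By saturation, it suffices to satisfy any finitely many of them. Restrict attention to the finitely many variables they involve.

The chosen formulas from (a) come from a semialgebraic set over $A$ containing a point algebraically independent over $A$. This set has interior. By quantifier elimination, so does its $\sigma$-image in $\tilde K$, which therefore contains a product of open boxes $U_c\times U_u$. Choose $\tilde u\in U_u$ by Lemma 4. With $\tilde u$ as a parameter, (Pea) gives $\tilde c\in U_c$ satisfying the chosen equations from (b). Thus (a)–(c) can be satisfied simultaneously.

*The extension.* By (a), $\sigma$ extends to an isomorphism from $B$ onto the real closure $\tilde B$ of $\tilde A(\tilde c,\tilde u)$. The field $k=\sigma(B_0)$ is the real closure of $\tilde A_0(\tilde c)$, so $k\subseteq\tilde L$.

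Let $a$ be a transcendence basis of $\tilde A$ over $\tilde A_0$. By goodness of $\tilde A$ and (c), the family $(a,\tilde u)$ is independent over $\tilde L$. Since $\tilde B$ is algebraic over $k(a,\tilde u)$, the fields $\tilde B$ and $\tilde L$ are free over $k$. Their intersection is therefore algebraic over $k$, and so equals $k$. By (b) and (3), $\sigma$ commutes with the derivations on $B_0$. Hence $\tilde B$ is good and the extension belongs to the system.

It follows that $K$ and $\tilde K$ are elementarily equivalent. Every model has an $\aleph_1$-saturated elementary extension, so the axioms prove every sentence or its negation. A sentence and its negation cannot both be densely valid. By soundness, provability therefore equals dense validity. Enumerating proofs decides it. ∎

### A.4 Ghost Synthesis.

Say that a curve $a$ *dominates* a real function $u$ on $J$ if there is a constant $\Lambda$ such that
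$$|u(t)-u(t_1)|\le\Lambda\bigl(|t-t_1|+|a(t)-a(t_1)|\bigr)\qquad(t,t_1\in J).\tag{4}$$

**Lemma 5.** *For every $u^0\in\mathbb R^m$ there is a continuous $u:[0,1]\to\mathbb R^m$ with $u(0)=u^0$ such that no $u_i$ is dominated by $(u_1,\dots,u_{i-1})$ on any subinterval.*

*Proof.* Fix a continuous curve $a$, a rational subinterval $J$ and a positive integer $\Lambda$. The functions satisfying (4) form a closed subset of $C[0,1]$.

This subset has empty interior. Given a member and $\eta>0$, choose distinct $t,t_1\in J$ for which the right side of (4) is less than $\eta/2$. Adding a function of norm $\eta$ with values $\eta$ at $t$ and $0$ at $t_1$ violates (4).

By Baire's theorem, some continuous function is dominated by $a$ on no subinterval. Choose the $u_i$ successively in this way, and add constants to obtain $u(0)=u^0$. ∎

*Proof of Theorem 2.* We use induction on $\dim F$. After cell decomposition, it suffices to label each cell $S$ outside a subset of lower dimension. Empty pieces are discarded.

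If $S$ is not tangent, label $S\setminus TM$ transient by Lemma 2. Otherwise, parametrize its traces by (2), with $u\in\mathbb R^m$.

Apply Lemma 2 to the joint constraint $S\wedge G$, in the coordinate order $(\xi,z,\xi',z')$. For each resulting tangent cell $C$, let $C_1$ be its projection to $(\xi,z,\xi')$ and $C_0$ its projection to $(\xi,z)$. Put
$$\Omega_C=\{(\xi,z,u):(\xi,z,V(\xi,u))\in C_1\}\subseteq C_0\times\mathbb R^m.$$
This set is Nash diffeomorphic to $C_1$ over $C_0$, so its fibers over $C_0$ have a common dimension.

Call $C$ *receptive* if that dimension is $m$. In that case $\Omega_C$ is a submanifold of full dimension, hence open in $C_0\times\mathbb R^m$. Let $O\subseteq S$ be the union of the projections of the receptive cells to $(\xi,\xi')$.

Label $O$ simulated and $S\setminus\overline O$ refuted. The remaining set $(S\cap\overline O)\setminus O$ has lower dimension. We verify the two labels.

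*Simulated.* Let $p=(\xi_0,V(\xi_0,u^0))\in O$. Choose a receptive $C$ and $z_0$ with $(\xi_0,z_0,u^0)\in\Omega_C$. Let $g$ give a fixed Nash section of $C\to C_1$; these are the maps the algorithm outputs. Since $C\subseteq TC_0$, the equations
$$\xi'=V(\xi,u),\qquad z'=g(\xi,z,V(\xi,u))\tag{5}$$
define an analytic control system on the manifold $C_0$, with open domain $\Omega_C$.

Choose a compact product neighborhood of $((\xi_0,z_0),u^0)$ in $\Omega_C$. There is a uniform positive time for which (5) has a solution from $(\xi_0,z_0)$ under every continuous control with values in the second factor.

For small $\varepsilon$, every trace described in the theorem has such a control and a duration below that time. The $\xi$-component of the corresponding solution of (5) solves (2), so by uniqueness it is the given trace. The $z$-component is a ghost, because $G$ holds on $C$.

*Refuted.* Let $p=(\xi_0,V(\xi_0,u^0))\in S\setminus\overline O$. Solve (2) from $\xi_0$ with the control of Lemma 5. For a short time the trace stays in $S\setminus\overline O$.

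Suppose this trace has a ghost $z$ on a subinterval. On a smaller one, $(\xi,z)$ stays in one of the cells $C$. This cell is not receptive, since the trace avoids $O$. So the fibers of $\Omega_C$ have dimension less than $m$.

Decompose $\Omega_C$ into cells in the order $(\xi,z,u)$. In none of them are all $u$-coordinates bands. By Lemma 1 and (C2), on a further subinterval
$$u_i=h(\xi,z,u_1,\dots,u_{i-1})$$
for some $i$ and a Nash function $h$ on an open set. The function $h$ is locally Lipschitz. So are $\xi$ and $z$, because they are $C^1$. Hence $(u_1,\dots,u_{i-1})$ dominates $u_i$ on a subinterval, a contradiction.

*Decision.* A refuted piece contradicts dense refinement. If there is none, Lemma 1 shows that every trace has a segment in a simulated piece. A short initial part of that segment has a ghost, so dense refinement holds.

*Running time.* Projections, closures and tangent bundles are defined by formulas with $O(n)$ variables. For the last, $v\in T_\xi M$ holds iff
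$$\forall\eta>0\ \exists t\in(0,\eta)\ \exists\xi_1\in M:\ |\xi_1-\xi-tv|<\eta t.$$
Receptiveness is read off from the band coordinates of $C_1$ and $S$.

The outer induction and each call of Lemma 2 have depth $O(n)$. The computation thus consists of $O(n^2)$ rounds of decompositions. If $s_j$ bounds the total length and the degrees of all formulas after round $j$, then the next round takes time $s_j^{2^{O(n)}}$ and obeys the same bound on $s_{j+1}$. The total is $s^{2^{O(n^3)}}$. ∎

### A.5 Sharpness.

*Proof of Theorem 3.* If $\mathcal I$ contains all compact nowhere dense sets, apply Theorem 2. Otherwise fix such a set $E\notin\mathcal I$. It is undecidable whether a polynomial $p\in\mathbb Z[k_1,\dots,k_n]$ has an integer zero [13]. We reduce from this problem.

The program $\beta_p$ has real ghosts $k_1,\dots,k_n,c,s$ and complex ghosts $z_0,\dots,z_n$, each represented by two real variables. With $k_0=1$, its constraint is
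$$k_j'=0\quad(1\le j\le n),$$
$$|z_j|^2=x^4,\qquad x\,z_j'=(2+\mathrm i k_j)\,x'z_j\quad(0\le j\le n),\tag{6}$$
$$\sum_{j=1}^n|z_j-x^2|^2+x^4p(k)^2+(s')^2=c\,|z_0-x^2|^2.\tag{7}$$

For real $\kappa$, put $Z_\kappa(x)=x^2e^{\mathrm i\kappa\log|x|}$ and $Z_\kappa(0)=0$. This function is $C^1$ and satisfies $x\,Z_\kappa'(x)=(2+\mathrm i\kappa)Z_\kappa(x)$. On an interval where $x\ne0$, the solutions of (6) are exactly $z_j=\lambda_jZ_{k_j}(x)$ with constants $|\lambda_j|=1$.

*Suppose $p$ has an integer zero $k$.* Take $z_j=Z_{k_j}(x)$ and $c=\sum_{j\ge1}k_j^2$. Since
$$|e^{\mathrm ik_j\theta}-1|\le|k_j|\,|e^{\mathrm i\theta}-1|,$$
equation (7) determines $s'\ge0$ as a continuous function of $x$. Integrate it from $s(0)=0$. This gives a ghost along every entire trace, with initial values depending only on the initial $x,x'$. The same values serve for runs of duration zero. Hence (1) is valid and all defects are empty.

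*Suppose $p$ has no integer zero.* Choose $T>\max E$ and a smooth $x$ on $[0,T]$ whose zero set is exactly $E$. We show that its defect is $E$.

Let $t_0\notin E$. Take $k_j=0$ and $z_j=x^2$ for $j\ge1$. Choose $\lambda_0$ so that $z_0(t_0)=-x(t_0)^2$, and a constant $c$ with $4c>p(0)^2$. Then (7) has a continuous solution $s'$ near $t_0$. So $t_0$ is not in the defect.

Let $t_0\in E$, and suppose a ghost exists near $t_0$. Since $E$ is nowhere dense, the ghost's domain contains an interval on which $x\ne0$ and at one end of which $x$ vanishes. There $\log|x|$ takes all sufficiently negative values. In particular, it takes two values $\theta$ and $\theta-2\pi$ with $\lambda_0e^{\mathrm i\theta}=1$.

At both corresponding times, the right side of (7) vanishes. Therefore $p(k)=0$ and
$$\lambda_je^{\mathrm ik_j\theta}=1=\lambda_je^{\mathrm ik_j(\theta-2\pi)}\qquad(1\le j\le n).$$
Each $k_j$ is thus an integer, a contradiction.

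The defect is $E\notin\mathcal I$, and (1) is not valid. Both problems therefore have a positive answer exactly when $p$ has an integer zero. ∎

### A.6 Loss of Derivatives.

**Lemma 6.** *Let $R(a,z,z')$ be semialgebraic, with $z\in\mathbb R^q$. There is a semialgebraic set $H$ such that the following are equivalent for every $C^q$ curve $a$:*

- *$R$ has a $C^1$ solution $z$ along $a$ on some subinterval;*
- *$(a,a',\dots,a^{(q)})\in H$ on some subinterval.*

*If these hold and $a$ is analytic, then $z$ can be chosen analytic.*

*Proof.* Use induction on $q$. For $q=0$, take $H=R$. For $q>0$, Lemma 1 lets us treat each cell $C$ of $R$ separately and take the union of the resulting sets.

If all $z$-coordinates of $C$ are bands, let $H$ say that $a$ lies in the projection of $C$. Lemma 3 proves the claim.

Otherwise, (C2) gives $z_i=h(a,z_1,\dots,z_{i-1})$ on $C$, with $h$ Nash on an open set. Require the arguments of $h$ to lie in that set, and substitute into $C$
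$$z_i=h,\qquad z_i'=\partial_ah\cdot a'+\sum_{j<i}\partial_{z_j}h\cdot z_j'.$$
The result is a semialgebraic constraint with $q-1$ unknowns along the $C^{q-1}$ curve $(a,a')$. Its solutions correspond exactly to those of $C$, and the correspondence preserves analyticity when $a$ is analytic. Apply the induction hypothesis. ∎

*Proof of Theorem 4.* Apply Lemma 6 to $G$ with $a=(\xi,\xi')$. This gives a condition $H$ on $(\xi,\dots,\xi^{(q+1)})$. Clearly 1 implies 2, and the last claim of the lemma shows that 3 implies 1.

For $k\ge1$, let $\alpha_k$ be the program with variables $\xi_0,\dots,\xi_{k-1}$ and constraint
$$F(\xi_0,\xi_0')\wedge\bigwedge_{i<k-1}\xi_i'=\xi_{i+1}.$$
Its traces correspond exactly to the $C^k$ traces of $\alpha$.

Suppose 3 fails. By Lemmas 1 and 6, some $C^{q+1}$ trace satisfies $\neg H$ on a subinterval. Thus $\alpha_{q+1}$ with the added constraint $\neg H$ has a trace. By Lemma 2, its constraint contains a tangent cell, and a constant control in (2) gives an analytic trace. By Lemma 6, that trace has no ghost on any subinterval. So 2 fails.

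For optimality, take $\alpha=\{x:0=0\}$ and
$$G\equiv z_1=x'\wedge z_2=z_1'\wedge\dots\wedge z_q=z_{q-1}'.$$
Every analytic trace has an analytic ghost. A $C^q$ trace whose $q$-th derivative is nowhere differentiable has no ghost on any subinterval.

Finally, apply Theorem 2 to $\alpha_k$ and $\beta$ for $k=1,\dots,q+1$. The last instance decides the three conditions. If they hold, the first positive instance gives the least $k$. ∎
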